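# The Exact Damping Threshold for Stability on Every Topology: Linearized Power Grids with Independent Reversible Markov-Chain Inertia

Claude

*Autonomous unpublished manuscript*

**Abstract.** White-noise models of inertia predict that any amount of randomness destabilizes a sufficiently strongly connected grid. We study the linearized swing equation with constant damping when the bus inertias are instead independent reversible Markov chains with finitely many positive levels. For a bus with generator $Q$ and diagonal matrix of levels $m$, let $\beta^\star$ be the largest eigenvalue of $\frac12(mQ+Qm)$. We prove that grids built from given bus types are stable for every size, topology and choice of line strengths if and only if each type has damping at least its $\beta^\star$. The threshold is the same for mean-square and almost-sure stability. Below it, some network of identical buses diverges exponentially with probability one. Sufficiency extends to passive linear network and controller dynamics and, with strict inequality, to a class of bounded reversible processes that includes diffusions. For jointly reversible finite chains with arbitrary correlation between buses, a second threshold gives stability and a topology-free bound on the $\mathcal H_2$ norm of the frequency output.

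## I. Introduction

The inertia of a grid with a large renewable share changes as units connect, disconnect and alter their control modes [2]. Operators therefore need to know how much variability a grid can tolerate, and how the answer depends on the network.

Guo and Summers [1] posed this question in stochastic form. They perturbed the inverse inertia by white noise of intensity $\hat\sigma^2$. For homogeneous grids with nominal inertia $\hat M$, damping $\beta$ and grounded Laplacian $L$, they obtained the mean-square condition
$$\hat\sigma^2<\frac{2\beta}{\hat M\,[\beta^2+\hat M\lambda_{\max}(L)]}.\tag{1}$$
(The expansion in their proof corresponds to one noise shared by all buses.) By (1), no damping is sufficient for every network. However, white noise does not keep the inertia positive, and it varies faster than every mode of the grid. Moreover, growth of a second moment does not show that any typical trajectory diverges.

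Other work treats inertia as a deterministic signal. Switched models are used in [3], [4] to design controllers for a given network. Kasis, Timotheou and Polycarpou [5] proved a local, topology-free sufficient condition, which reads $\dot M_i<2\beta_i$ for pure damping. It covers nonlinear passive dynamics but excludes jumps. For random jumps, Markov jump system theory gives an exact mean-square test [6]. That test applies to one network at a time, and its size is exponential in the number of independently switching buses. Single oscillators with random frequency or mass are analyzed in [7], [8]. To our knowledge, no condition that is both necessary and sufficient for stability on all networks has been given for Markov inertia.

This paper gives such a condition for the linearized dynamics with constant damping. The contributions are the following.

- For independent, reversible, finite-level inertia chains, we determine the exact damping that each bus needs for stability on every network. It is an eigenvalue of a small matrix that involves only that bus. For small fluctuations of a two-level chain it is quadratic in the amplitude, whereas the usual energy argument requires damping linear in the amplitude.
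- The same number is the threshold for almost-sure stability on every network. This is a collective effect. Slightly below the threshold, one bus is almost surely stable against an infinite bus of any strength, while a suitable network of its copies diverges with probability one.
- We extend sufficiency to passive linear grids and to more general reversible processes. Under a second damping condition, we also bound the frequency $\mathcal H_2$ norm independently of topology, for correlated inertias driven by a finite reversible chain.

The stability proof measures the two factors of the second moment $xx^\top$ in two different energies, that of $x$ and that of $\dot x$. The latter is Krasovskii's Lyapunov function, and the use of a weighted Markov generator is related to Davies' method [9]. The instability proof uses the logarithmic Lyapunov and perturbed test function methods [10], [11]. It shares with directed polymer theory [12] the idea that spreading over many sites makes typical growth approach mean growth.

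Section II sets up the model and Section III states the results. Section IV evaluates them for two-level inertia, and Section V lists open questions. The main proofs are in the Appendix.

## II. Problem formulation

### A. System modelling

A *network* is a connected graph with positive line susceptances on buses $1,\dots,N$ and a grounded bus $0$. Its grounded Laplacian $L$ is positive definite, and its linearized swing dynamics are
$$\dot\theta=\omega,\qquad M(t)\dot\omega=-L\theta-D\omega+w.\tag{2}$$
Here $M=\operatorname{diag}\{M_i\}$, $D=\operatorname{diag}\{\beta_i\}$ with constants $\beta_i>0$, and $w$ is a power disturbance. We set $w=0$ except when discussing the $\mathcal H_2$ norm.

Our stability results allow more general dynamics, with an internal state $\xi$. Put $x=(\xi,\omega)$ and
$$W(t)\dot x=Ax+\begin{bmatrix}0\\w\end{bmatrix},\qquad W=\begin{bmatrix}I&0\\0&M\end{bmatrix},\qquad A=\begin{bmatrix}F&G\\-H&-D-D_0\end{bmatrix}.\tag{3}$$
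We call (3) a *passive grid* if $F-KH$ is Hurwitz for some $K$, and
$$x^\top Ax\le-\omega^\top D\omega\quad\text{for all }x.\tag{4}$$
Every network is a passive grid: take $\xi=L^{1/2}\theta$, $F=D_0=0$ and $G=H=L^{1/2}$. By the positive real lemma, any proper rational positive real map from $\omega$ to withdrawn power has such a realization. This includes ungrounded networks and passive governors or controllers.

The matrix $A$ is invertible. Indeed, $Ax=0$ gives $\omega=0$ by (4), and then $(F-KH)\xi=0$.

### B. Frequency dynamics with Markov inertia

A *finite-level device* is a bus with damping $\beta>0$ whose inertia is a stationary, irreducible, reversible Markov chain on a finite set $\mathcal S\subset(0,\infty)$. We write $Q=[q(m,m')]$ for its generator and $\pi$ for its stationary law. Reversibility means $\pi(m)q(m,m')=\pi(m')q(m',m)$. It holds for every chain that moves only between adjacent levels, such as a plant whose identical units connect or disconnect one at a time.

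Independent finite-level devices satisfy the following more general assumption. So do independent uniformly elliptic scalar diffusions with smooth coefficients, reflected in a compact subinterval of $(0,\infty)$.

**Assumption 1: [Independent reversible inertia].** We have $M_i(t)=m_i(s_i(t))$, where the $s_i$ are independent, stationary, right-continuous, reversible Markov processes. Process $i$ has a self-adjoint generator $Q_i$ on $L^2(\pi_i)$ and Dirichlet form $\mathcal E_i$, the closure of $-\mathbf E[\phi\,Q_i\psi]$. The functions $m_i>0$ and $1/m_i$ are bounded, and multiplication by either preserves the domain of $\mathcal E_i$.

**Definition 1: [Stability].** A grid is *mean-square stable* if there are $C,\alpha>0$ with $\mathbf E|x(t)|^2\le Ce^{-\alpha t}|x(0)|^2$ for every deterministic $x(0)$. It is *almost surely stable* if $x(t)\to0$ with probability one for every $x(0)$.

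The first property implies the second, because $\sum_n\mathbf E|x(n)|^2<\infty$ and the coefficients are bounded.

Let $\mathcal Q$ be the generator of the joint process $s$, and let $\Sigma_t(s)=\mathbf E[x(t)x(t)^\top\mid s(t)=s]$. By the Markov property, variation of constants and reversibility, $\Sigma_t$ is the mild solution in $L^2$ of the generalized Lyapunov equation (cf. [6])
$$\dot\Sigma=\mathcal G\Sigma:=\mathcal Q\Sigma+W^{-1}A\Sigma+\Sigma A^\top W^{-1}.\tag{5}$$

## III. Critical damping and performance metric

### A. Reduction to one bus

**Definition 2: [Critical damping].** The critical damping of bus $i$ is
$$\beta_i^\star=\sup_{\phi\ne0}\frac{-\mathcal E_i(m_i\phi,\phi)}{\mathbf E[\phi^2]},\tag{6}$$
where $\phi$ ranges over the domain of $\mathcal E_i$. Taking $\phi=1$ shows that $\beta_i^\star\ge0$.

For a finite-level device, let $m$ also denote the diagonal matrix of levels. Then
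$$\boxed{\ \beta^\star=\tfrac12\lambda_{\max}(mQ+Qm).\ }\tag{7}$$
By the Perron–Frobenius theorem, this eigenvalue has a positive eigenvector $\psi$. If $\beta^\star=0$, then $\mathbf 1$ maximizes (6) and is an eigenvector, which forces the inertia to be constant. Thus every fluctuating device has $\beta^\star>0$.

**Remark 1: [Two levels].** For levels $m_1,m_2$ with exit rates $q_1,q_2$,
$$\beta^\star=\tfrac12\Big[\sqrt{(q_1+q_2)(q_1m_1^2+q_2m_2^2)}-q_1m_1-q_2m_2\Big].$$
For equal rates, this is the switching rate times the difference between the root-mean-square inertia and the mean inertia.

### B. Stability conditions and performance metric

**Theorem 1: [Exact threshold for all topologies].** Fix any collection of finite-level devices, and consider grids whose buses are independent copies of its members. The following are equivalent.

(a) Every device in the collection has $\beta\ge\beta^\star$.

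(b) Every passive grid is mean-square stable.

(c) Every network is almost surely stable.

(d) Every network with $N=1$ is mean-square stable.

Moreover, if a device has $\beta<\beta^\star$, there is a network of copies of that device in which, for every nonzero initial state,
$$\liminf_{t\to\infty}t^{-1}\log|x(t)|>0\quad\text{almost surely}.\tag{8}$$

*Proof.* Theorem 2 below gives (a)$\Rightarrow$(b), and (b) implies (c) and (d). Appendix B shows that if (a) fails, then (d) fails and (8) holds for some network. ∎

**Theorem 2: [General reversible inertia].** Under Assumption 1, a passive grid is mean-square stable if $\beta_i>\beta_i^\star$ for all $i$. If every $s_i$ is a finite irreducible chain, then $\beta_i\ge\beta_i^\star$ suffices.

The proof is in Appendix A.

**Corollary 1: [Volatility of the square root of inertia].** Consider a passive grid with independent stationary inertias. It is mean-square stable if each bus is of one of the following two kinds.

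1. It is a finite-level device with $v(m):=\sum_{m'}q(m,m')(\sqrt{m'}-\sqrt m)^2\le2\beta$ at every level.
2. The process $r=\sqrt M$ is a diffusion with any smooth drift and constant volatility $\sigma$, reflected in a compact subinterval of $(0,\infty)$, and $0<\sigma^2<2\beta$.

*Proof.* In the first case, let primes denote values after a jump. We have the identity
$$(m'\phi'-m\phi)(\phi'-\phi)=(\sqrt{m'}\phi'-\sqrt m\phi)^2-(\sqrt{m'}-\sqrt m)^2\phi\phi'.$$
Sum it against $\frac12\pi(m)q(m,m')$ and use $2\phi\phi'\le\phi^2+\phi'^2$. This gives $-\mathcal E(m\phi,\phi)\le\frac12\mathbf E[v\phi^2]$, so $\beta^\star\le\beta$. The inequality is strict. This is clear for constant inertia. Otherwise, equality at $\phi=\psi$ would make both $\psi$ and $\sqrt m\,\psi$ constant.

In the second case,
$$-\mathcal E(r^2\phi,\phi)=\tfrac{\sigma^2}{2}\mathbf E\big[\phi^2-(\partial_r(r\phi))^2\big],$$
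so $\beta^\star=\sigma^2/2$. Theorem 2 now applies. ∎

In Theorem 1(d), mean-square stability cannot be replaced by almost-sure stability.

**Proposition 1: [Collective instability].** Fix a nonconstant finite-level inertia chain. There is $\epsilon>0$ such that, for $\beta^\star-\epsilon<\beta<\beta^\star$, the network with $N=1$ is almost surely stable for every line susceptance, while some network of independent copies satisfies (8).

The proof is in Appendix C.

We now turn to performance, and drop independence. Let $s(t)$ be any finite, stationary, irreducible, reversible chain with generator $\mathcal Q$, and let $M_i=m_i(s)>0$. Define
$$\beta_i^\sharp=\max_{\phi\neq0}\frac{\mathbf E[m_i^2\phi\,\mathcal Q\phi]}{2\,\mathbf E[m_i\phi^2]}.\tag{9}$$
If the jump rates of $M_i$ depend only on $M_i$, then (9) can be computed from that bus alone, since the Perron eigenvector of the small problem lifts to the joint chain.

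**Theorem 3: [$\mathcal H_2$ norm with correlated inertia].** In this setting, suppose $\beta_i>\beta_i^\sharp$ for all $i$. Then every passive grid is mean-square stable. If $w$ is standard white noise independent of $s$, the squared $\mathcal H_2$ norm of the frequency output satisfies
$$\lim_{t\to\infty}\mathbf E|\omega(t)|^2\le\sum_{i=1}^N\frac{\mathbf E[1/M_i]}{2(\beta_i-\beta_i^\sharp)}.\tag{10}$$

The proof is in Appendix D. For homogeneous networks with constant inertia, (10) equals the exact value $N/(2\beta M)$; see [1]. We do not claim that $\beta^\sharp$ is optimal.

## IV. Numerical results

Let the inertia switch between $\bar M(1-\rho)$ and $\bar M(1+\rho)$ at rate $\nu$. Solving the $2\times2$ problems (7) and (9) gives
$$\beta^\star=\nu\bar M\big(\sqrt{1+\rho^2}-1\big),\qquad\beta^\sharp=\frac{\nu\bar M}{2}\left(\sqrt{\frac{1+3\rho^2}{1-\rho^2}}-1\right).$$
For comparison, the stochastic analogue of the rate condition in [5] requires the physical energy to be a supermartingale. This bounds the drift of the inertia by $2\beta$, which here means $\beta\ge\nu\bar M\rho$.

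**Table I.** Required damping, in units of $\nu\bar M$.

| $\rho$ | 0.05 | 0.10 | 0.25 | 0.50 |
|---|---|---|---|---|
| Exact threshold $\beta^\star$ | 0.00125 | 0.00499 | 0.0308 | 0.118 |
| Performance threshold $\beta^\sharp$ | 0.00250 | 0.0100 | 0.0627 | 0.264 |
| Energy condition | 0.05 | 0.10 | 0.25 | 0.50 |

For fluctuations of $\pm10\%$, the energy condition asks for about twenty times the necessary damping.

To compare with (1), match the mean and the integrated autocovariance of $1/M$. This gives $\hat M=\bar M(1-\rho^2)$ and $\hat\sigma^2=\rho^2/(\nu\hat M^2)$. For $\bar M=\nu=1$, $\rho=0.25$ and $\beta=0.05$, condition (1) fails once $\lambda_{\max}(L)$ exceeds about $1.6$. By Theorem 1, the Markov model is stable on every network. The unlimited sensitivity to connectivity in (1) thus comes from the white-noise idealization.

## V. Conclusion and outlooks

For independent reversible finite-level inertia, one local eigenvalue decides whether the linearized grid is stable on every topology, both in mean square and almost surely. The condition can be checked device by device and remains valid when lines or buses are added.

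The unstable networks constructed here are large and stiff, and the proof gives no useful estimate of their size. Other open questions include 1) almost-sure necessity for diffusions; 2) the exact threshold for correlated or nonreversible inertia; and 3) grids in which damping switches together with inertia.

## Appendix

Indices $a,b$ range over all coordinates of $x$, and $i$ ranges over the bus frequencies. For a coordinate $a$ of $\xi$, set $m_a=1$ and $\beta_a=\beta_a^\star=\beta_a^\sharp=0$.

### A. Proof of Theorem 2

*Step 1: A mixed energy.* Put $Z=\Sigma A^\top$. By (5),
$$\dot Z=\mathcal G'Z:=\mathcal QZ+W^{-1}AZ+ZW^{-1}A^\top.\tag{11}$$
The operator $\mathcal G'$ is a bounded perturbation of $\mathcal Q$, so it generates a strongly continuous semigroup on matrix-valued $L^2$ functions. Give this space the equivalent Hilbert norm
$$\|Z\|_*^2=\mathbf E\operatorname{Tr}(Z^\top WZW^{-1})=\sum_{a,b}\mathbf E\Big[\frac{m_a}{m_b}Z_{ab}^2\Big].$$
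Applying (4) to the columns of $ZW^{-1/2}$ and to the rows of $W^{1/2}ZW^{-1}$ gives
$$\langle Z,\,W^{-1}AZ+ZW^{-1}A^\top\rangle_*\le-\sum_{a,b}\mathbf E\Big[\frac{m_a}{m_b}\Big(\frac{\beta_a}{m_a}+\frac{\beta_b}{m_b}\Big)Z_{ab}^2\Big].\tag{12}$$

*Step 2: The switching term.* For $\phi$ in the domain of $Q_i$,
$$\mathbf E[\phi\,Q_i\phi]\le0,\qquad\mathbf E[m_i\phi\,Q_i\phi]\le\beta_i^\star\mathbf E[\phi^2],\qquad\mathbf E\Big[\frac{\phi}{m_i}Q_i\phi\Big]\le\beta_i^\star\mathbf E\Big[\frac{\phi^2}{m_i^2}\Big].$$
The second inequality is (6). The third is (6) applied to $\phi/m_i$, together with the symmetry of $\mathcal E_i$.

By independence, $\mathcal Q=\sum_iQ_i$. Apply these inequalities in each variable with the others fixed. For $a\neq b$, we obtain
$$\mathbf E\Big[\frac{m_a}{m_b}\phi\,\mathcal Q\phi\Big]\le\mathbf E\Big[\frac{m_a}{m_b}\Big(\frac{\beta_a^\star}{m_a}+\frac{\beta_b^\star}{m_b}\Big)\phi^2\Big].$$
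This holds first on the algebraic tensor product of the domains of the $Q_i$. That space is a core for $\mathcal Q$, so the inequality holds on the whole domain. For $a=b$ the left side is nonpositive. Adding (12),
$$\langle Z,\mathcal G'Z\rangle_*\le-\sum_{a\ne b}\mathbf E\Big[\frac{m_a}{m_b}\Big(\frac{\beta_a-\beta_a^\star}{m_a}+\frac{\beta_b-\beta_b^\star}{m_b}\Big)Z_{ab}^2\Big]-2\sum_i\beta_i\mathbf E\Big[\frac{Z_{ii}^2}{m_i}\Big].\tag{13}$$

*Step 3: Decay when all $\beta_i>\beta_i^\star$.* Integrating (13) shows that the blocks $Z_{\xi\omega}$, $Z_{\omega\xi}$ and $Z_{\omega\omega}$ are square integrable in time, with integrals at most $C\|Z_0\|_*^2$. By density, this holds for every $Z_0\in L^2$.

To control the remaining block, put $U=Z_{\xi\xi}+Z_{\xi\omega}K^\top$. Equation (11) gives
$$\dot U=\mathcal QU+FU+U(F-KH)^\top+R,$$
where $R$ is a bounded linear function of the three blocks already controlled. The homogeneous equation has solution $e^{tF}(e^{t\mathcal Q}U_0)e^{t(F-KH)^\top}$. It decays exponentially, because $e^{t\mathcal Q}$ is a contraction, $e^{tF}$ is a contraction by (4), and $F-KH$ is Hurwitz. By Young's inequality, $U$ is square integrable in time. Hence so is $Z$.

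Datko's theorem [13] states that a strongly continuous semigroup on a Hilbert space is exponentially stable if all its orbits are square integrable. Since $\mathbf E|x|^2=\mathbf E\operatorname{Tr}(ZA^{-\top})$, the grid is mean-square stable.

*Step 4: Finite chains with $\beta_i\ge\beta_i^\star$.* We use the following lemma, which does not require independence.

**Lemma 1.** Consider a passive grid driven by a finite irreducible reversible chain. Let $\alpha$ be the spectral abscissa of $\mathcal G$ on symmetric matrix-valued functions. Then $\mathcal G\Sigma=\alpha\Sigma$ for some nonzero $\Sigma\succeq0$. If $\alpha=0$, then $\Sigma_{ii}\not\equiv0$ for some bus $i$.

*Proof.* The semigroup $e^{t\mathcal G}$ preserves the cone of positive semidefinite functions. The first claim is therefore the Perron–Frobenius theorem for cones.

Suppose $\alpha=0$ and all $\Sigma_{ii}$ vanish. Then only the block $Y=\Sigma_{\xi\xi}$ can be nonzero. The $\omega\xi$ block of $\mathcal G\Sigma=0$ gives $HY=0$. The mean of the $\xi\xi$ block gives $F\bar Y+\bar YF^\top=0$, where $\bar Y=\mathbf EY$. Thus $(F-KH)\bar Y+\bar Y(F-KH)^\top=0$. This forces $\bar Y=0$ and hence $\Sigma=0$, a contradiction. ∎

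Suppose $\alpha\ge0$, and take $\Sigma$ from the lemma. Then $Z=\Sigma A^\top$ is nonzero and $\mathcal G'Z=\alpha Z$. By (13), $\alpha=0$ and $Z_{ii}=0$ for all $i$. The $(i,i)$ entry of $\mathcal G\Sigma=0$ now reads
$$\mathcal Q\Sigma_{ii}=-2Z_{ii}/m_i=0.$$
Also, $\mathbf E[\mathcal Q\Sigma_{aa}]=0$ for every $a$. Therefore
$$0=\mathbf E\operatorname{Tr}(W\mathcal G\Sigma)=2\,\mathbf E\operatorname{Tr}(A\Sigma)\le-2\sum_i\beta_i\mathbf E\Sigma_{ii}.$$
So all $\Sigma_{ii}$ vanish, contradicting Lemma 1. Hence $\alpha<0$, and the grid is mean-square stable. ∎

### B. Proof of the instability statements in Theorem 1

Fix a device with $\beta<\beta^\star$, and put $\gamma=(\beta^\star-\beta)/\max\mathcal S$. Take $N$ independent copies, with joint state $s=(m_1,\dots,m_N)\in\mathcal S^N$. Let $L=\kappa^2\Lambda$, where $\Lambda$ is a grounded Laplacian close to $I$. We will choose $N$ first, then $\Lambda$, and finally $\kappa$.

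*Step 1: A weighted modal energy.* Use the coordinates $x=(\vartheta,\omega)$ with $\vartheta=\kappa\theta$. The generator of $(s,x)$ is $\mathcal L=\kappa X+\mathcal L_0$, where
$$X=\omega^\top\nabla_\vartheta-(M^{-1}\Lambda\vartheta)^\top\nabla_\omega,\qquad\mathcal L_0=\mathcal Q-\beta(M^{-1}\omega)^\top\nabla_\omega.$$
With $\mathrm j=\sqrt{-1}$, define
$$\Omega=(M^{-1/2}\Lambda M^{-1/2})^{1/2},\qquad z=M^{1/2}\omega+\mathrm j\,\Omega M^{1/2}\vartheta.$$
The flow of $X$ is $z\mapsto e^{\mathrm jt\Omega}z$. Choose a real polynomial $\Psi$ with $\Psi(1/m)=\psi(m)$ for $m\in\mathcal S$, and put
$$V=z^*\Psi(\Omega^2)z.$$
Then $XV=0$, and $V$ is positive definite for $\Lambda$ near $I$.

For $\Lambda=I$, we have $z_i=\sqrt{m_i}\,\omega_i+\mathrm j\vartheta_i$ and $V=\sum_i\psi(m_i)(m_i\omega_i^2+\vartheta_i^2)$. Hence
$$\mathcal L_0V=\sum_i\Big[(Qm\psi-2\beta\psi)(m_i)\,\omega_i^2+(Q\psi)(m_i)\,\vartheta_i^2\Big].$$
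Substitute $2m_i\omega_i^2=|z_i|^2+\operatorname{Re}z_i^2$ and $2\vartheta_i^2=|z_i|^2-\operatorname{Re}z_i^2$, and use $(Qm+mQ)\psi=2\beta^\star\psi$. This yields
$$\mathcal L_0V=\sum_i\Big[\frac{\beta^\star-\beta}{m_i}\psi(m_i)|z_i|^2+\zeta(m_i)\operatorname{Re}z_i^2\Big],\tag{14}$$
where $\zeta=(Qm\psi-mQ\psi-2\beta\psi)/(2m)$.

*Step 2: Failure of (d).* Let $N=1$ and $\Lambda=1$. Since $X(m\vartheta\omega)=\operatorname{Re}z^2$, the function $\tilde V=V-\zeta(m)m\vartheta\omega/\kappa$ satisfies
$$\mathcal L\tilde V\ge\gamma V-O(|x|^2/\kappa).$$
For large $\kappa$, $\tilde V$ is positive definite and $\mathcal L\tilde V\ge\gamma\tilde V/2$. Thus the second moment grows exponentially.

*Step 3: Logarithmic drift.* Return to general $N$, still with $\Lambda=I$. Let $r_{i,m'}$ be the relative change in $V$ when bus $i$ jumps to level $m'$. Then
$$\mathcal L_0\log V=\frac{\mathcal L_0V}{V}-\sum_i\sum_{m'\ne m_i}q(m_i,m')\big[r_{i,m'}-\log(1+r_{i,m'})\big].\tag{15}$$
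A jump multiplies one term of $V$ by a factor bounded above and away from zero. So $1+r_{i,m'}$ lies in a fixed compact subinterval of $(0,\infty)$, and
$$|r_{i,m'}|\le c_0\frac{|z_i|^2}{|z|^2},\qquad c_1r_{i,m'}^2\le r_{i,m'}-\log(1+r_{i,m'})\le c_2r_{i,m'}^2.$$
The positive constants depend only on the inertia chain. Consequently $\mathcal L_0\log V\ge\gamma+\ell$, where
$$\ell=\frac{\sum_i\zeta(m_i)\operatorname{Re}z_i^2}{V}-C\,\frac{\sum_i|z_i|^4}{|z|^4}\tag{16}$$
and $C$ does not depend on $N$. The next step makes the last term small on average.

*Step 4: A network whose modes are spread out.*

**Lemma 2.** For every $\delta>0$ there are $N$ and a set of "good" states in $\mathcal S^N$, of stationary probability at least $1-\delta$, such that grounded Laplacians $\Lambda$ with the following properties exist arbitrarily close to $I$.

(i) For every $s$, the eigenvalues $\mu_1,\dots,\mu_N$ of $\Omega$ satisfy $\mu_p+\mu_q=\mu_{p'}+\mu_{q'}$ only if $\{p,q\}=\{p',q'\}$.

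(ii) For every good $s$, every unit eigenvector $u$ of $\Omega$ has $\max_iu_i^2<\delta$.

*Proof.* Erdős and Sachs [14] showed that for $k,g\ge3$ there is a $k$-regular graph of girth at least $g$ on $N\le4k^g$ vertices. Take $k=g^2$, and let $B$ be the adjacency matrix.

Call $s$ good if, for every vertex and every level $m$, the number of neighbors at level $m$ is within $k^{4/5}$ of $\pi(m)k$. By Hoeffding's inequality, the probability that $s$ is not good is at most $8|\mathcal S|k^g\exp(-2k^{3/5})$. This tends to zero as $g\to\infty$.

For good $s$, let $B_m$ be the adjacency matrix of the subgraph induced by the vertices at level $m$. Its degrees lie between $k_\pm=\pi(m)k\pm k^{4/5}$. We use the standard moment argument for locally tree-like graphs (cf. [15]). A closed walk of length less than $g$ traces a tree, so its length is even. For $2n<g$, the number of closed walks of length $2n$ from a given vertex lies between $\mathrm{Cat}_n(k_--1)^n$ and $\mathrm{Cat}_nk_+^n$, where $\mathrm{Cat}_n$ is the Catalan number.

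It follows that the spectral measure of $B_m/\sqrt{\pi(m)k}$ at a vertex converges to the semicircle law as $g\to\infty$, along any choice of good states, levels and vertices. The limit has no atoms, so the largest atom tends to zero uniformly. A unit eigenvector $u$ contributes an atom of at least $u_i^2$ at vertex $i$. We may therefore fix $g$ so that good states have probability at least $1-\delta$, and all unit eigenvectors of their matrices $B_m$ have $\max_iu_i^2\le\delta/2$.

For $0<\varepsilon<1/k$, the matrix $\Lambda_\varepsilon=I-\varepsilon B$ is a grounded Laplacian, with
$$\Omega^2=M^{-1}-\varepsilon M^{-1/2}BM^{-1/2}.$$
Fix a good $s$, and let $u$ be any limit of unit eigenvectors as $\varepsilon\to0$. Then $u$ is an eigenvector of $M^{-1}$, so it is supported on one level $m$. Restrict the eigenvalue equation to the vertices at that level, divide by $\varepsilon$, and pass to the limit. This shows that $B_mu$ is a multiple of $u$. By compactness, (ii) holds for all small $\varepsilon$.

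Property (ii) is open in $\Lambda$, again by compactness. Property (i) holds on an open dense set, since $\Lambda\mapsto\Omega$ is a homeomorphism of the positive definite cone for each of the finitely many $s$. Finally, the symmetric matrices with negative off-diagonal entries and positive row sums are grounded Laplacians. They form an open set whose closure contains $\Lambda_\varepsilon$. An arbitrarily small perturbation of $\Lambda_\varepsilon$ into this set therefore satisfies both properties. ∎

Choose $\delta$ with $(1+3C)\delta<\gamma$, and fix $N$ from Lemma 2. For $\Lambda$ near $I$, define $\ell$ by (16) with the corresponding $z$ and $V$. Both $\ell$ and $\mathcal L_0\log V$ are homogeneous of degree zero in $x$. They are continuous in $\Lambda$, uniformly over $s$ and the unit sphere. So we can fix $\Lambda$ satisfying (i), (ii) and
$$\mathcal L_0\log V\ge\gamma-\delta+\ell.\tag{17}$$

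*Step 5: Averaging.* Along the flow of $X$, both $V$ and $|z|$ are constant. Thus $\ell$ evolves as a finite sum $\sum_\lambda\ell_\lambda(s,x)e^{\mathrm j\lambda t}$, with frequencies that depend only on $s$. The coefficients are smooth and homogeneous of degree zero, and $X\ell_\lambda=\mathrm j\lambda\ell_\lambda$. The real function
$$\chi=-\sum_{\lambda\ne0}\frac{\ell_\lambda}{\mathrm j\lambda}$$
satisfies $X\chi=\ell_0-\ell$. Both $\chi$ and $\mathcal L_0\chi$ are bounded and do not depend on $\kappa$.

We now bound the time average $\ell_0$. Since all $\mu_p>0$, each $z_i^2$ averages to zero. Let $u^1,\dots,u^N$ be orthonormal eigenvectors of $\Omega$, and put
$$h_i=\sum_p|z^\top u^p|^2(u_i^p)^2,\qquad\text{so that}\quad\sum_ih_i=|z|^2.$$
By (i), the time average of $|z_i|^4$ is at most $2h_i^2$. By (ii), $h_i\le\delta|z|^2$ for good $s$. Hence $\ell_0\ge-2C\delta$ for good $s$, and $\ell_0\ge-C$ for all $s$.

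Put $f=\log V+\chi/\kappa$. By (17),
$$\mathcal Lf\ge\gamma-\delta-2C\delta-C\,\mathbf 1_{\{s\text{ not good}\}}-\|\mathcal L_0\chi\|_\infty/\kappa.$$
The martingale $f(s(t),x(t))-\int_0^t\mathcal Lf$ has bounded jumps that occur at a bounded rate, so it is $o(t)$ almost surely. The ergodic theorem for $s$ now gives, almost surely,
$$\liminf_{t\to\infty}t^{-1}\log V\ge\gamma-(1+3C)\delta-\|\mathcal L_0\chi\|_\infty/\kappa.$$
The right side is positive for large $\kappa$, which proves (8). ∎

### C. Proof of Proposition 1

The unstable network is provided by Theorem 1. For $N=1$, we treat three ranges of the line susceptance $L$, with $\beta\in[\beta^\star/2,\beta^\star]$.

*Large $L=\kappa^2$.* By (14) and (15),
$$\mathcal L_0\log V\le\frac{\beta^\star-\beta}{m}+\ell',\qquad\ell'=\frac{\zeta(m)\operatorname{Re}z^2}{V}-c_1\sum_{m'\ne m}q(m,m')r_{m'}^2.$$
Along the flow of $X$, each $r_{m'}$ is a nonconstant trigonometric polynomial, because $m'\neq m$. The time average of $\ell'$ is therefore at most $-c_3$, where $c_3>0$ does not depend on $\beta$. Apply the corrector of Step 5 to $\ell'$. Uniformly in $\beta$, it gives
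$$\limsup_{t\to\infty}t^{-1}\log V\le\frac{\beta^\star-\beta}{\min\mathcal S}-c_3+O(1/\kappa)\quad\text{almost surely}.$$
This is negative for $\beta$ near $\beta^\star$ and all $L$ above some $L_2$.

*Small $L$.* Put $p=\beta\omega+L\theta$. For any inertia signal,
$$\frac12\frac{d}{dt}\big(p^2+L^2\theta^2\big)=-\Big(\frac\beta M-\frac L\beta\Big)p^2-\frac{L^3}{\beta}\theta^2.$$
This gives exponential decay for $L<L_1:=(\beta^\star)^2/(4\max\mathcal S)$.

*Intermediate $L$.* At $\beta=\beta^\star$, Step 4 of Appendix A shows that the spectral abscissa of $\mathcal G$ is negative for every $L\in[L_1,L_2]$. By continuity and compactness, it remains negative on this interval for $\beta$ near $\beta^\star$. ∎

### D. Proof of Theorem 3

We first show that, for all $a,b$ and $\phi$,
$$\mathbf E[m_am_b\phi\,\mathcal Q\phi]\le\mathbf E[(\beta_a^\sharp m_b+\beta_b^\sharp m_a)\phi^2].\tag{18}$$
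Let $\pi$ and $q$ refer to the joint chain. Put $u=\sqrt{m_am_b}\,\phi$ and $\Delta_a=\log(m_a(s')/m_a(s))$. By reversibility, the left side of (18) equals
$$\sum_{s,s'}\pi(s)q(s,s')\,u(s)u(s')\cosh\frac{\Delta_a+\Delta_b}{2}.$$
Replace $u$ by $|u|$, and replace the last factor by $\frac12(\cosh\Delta_a+\cosh\Delta_b)$. The diagonal terms are unchanged, and the other terms can only increase, by convexity. By (9) applied to $|u|/m_a$,
$$\sum_{s,s'}\pi(s)q(s,s')\,|u(s)u(s')|\cosh\Delta_a=\mathbf E\big[m_a|u|\,\mathcal Q(|u|/m_a)\big]\le2\beta_a^\sharp\,\mathbf E[u^2/m_a].$$
The same holds for $b$, and (18) follows.

Now use the inner product $\langle\Sigma,\Sigma'\rangle=\sum_{a,b}\mathbf E[m_am_b\Sigma_{ab}\Sigma'_{ab}]$ on symmetric matrix-valued functions. Apply (4) to the columns of $\Sigma W^{1/2}$ and (18) to each entry. This gives
$$\langle\Sigma,\mathcal G\Sigma\rangle\le-2\sum_{i,b}(\beta_i-\beta_i^\sharp)\,\mathbf E[m_b\Sigma_{ib}^2].\tag{19}$$
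If the spectral abscissa $\alpha$ were nonnegative, (19) applied to the eigenfunction in Lemma 1 would give $\alpha=0$ and $\Sigma_{ii}=0$ for all $i$. This contradicts the lemma, so the grid is mean-square stable.

With white-noise input, $\Sigma_t$ converges to the solution of $\mathcal G\Sigma+\operatorname{diag}(0,M^{-2})=0$. Let $J=\sum_i\mathbf E\Sigma_{ii}$. Taking the inner product of this equation with $\Sigma$ and using (19),
$$2\sum_i(\beta_i-\beta_i^\sharp)\,\mathbf E[m_i\Sigma_{ii}^2]\le J.$$
The Cauchy–Schwarz inequality then gives
$$J^2\le J\sum_i\frac{\mathbf E[1/m_i]}{2(\beta_i-\beta_i^\sharp)},$$
which proves (10). ∎
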